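# A SHORT PROOF OF DINWOODIE'S INEQUALITY FOR FINITE REVERSIBLE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

We give a short proof of Dinwoodie's deviation bound for the sample mean of a $[0,1]$-valued function along a finite, irreducible, reversible Markov chain started at a fixed state. One inequality replaces the perturbation theory of the original proof, doubles the exponent and removes the restriction to small deviations.

*AMS subject classification.* 60F10, 60J10.

*Key words and phrases.* Markov chain, occupation measure, spectral gap, Perron eigenvector.

## 1. Introduction.

Let $X_1, X_2, \dots$ be a Markov chain on a finite set $S$ with at least two points, and write $P_x$ and $E_x$ for probability and expectation when $X_1 = x$. We assume throughout that the transition matrix $\pi$ is irreducible and reversible, so that its stationary distribution $\mu$ is positive and $\mu_i\pi_{ij} = \mu_j\pi_{ji}$. The chain may be periodic. The eigenvalues of $\pi$ are $1 = \lambda_1 > \lambda_2 \ge \cdots \ge \lambda_{|S|} \ge -1$, and the spectral gap is $\beta = 1-\lambda_2 \in (0,2]$.

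Fix $f\colon S \to [0,1]$ and put $\mu_f = \int f\,d\mu$. The occupation measure $L_n$ is the empirical distribution of $X_1,\dots,X_n$, so $\int f\,dL_n$ is the usual simulation estimate of $\mu_f$. Improving a bound of Gillman (1993), Dinwoodie [(1995), Theorem 3.1] proved that for $0 \le \varepsilon \le (8\beta+16)^{-3}$,

$$
P_x\left\{\int f\,dL_n - \mu_f \ge \varepsilon\right\} \le \left(1 + \frac{9\varepsilon(\beta+2)}{\sqrt{\mu_x}}\right)\exp\left(-\frac{n\beta\varepsilon^2}{2}\right). \tag{1.1}
$$

Besides giving a sufficient length for a simulation, (1.1) shows that the choice of starting state costs little: the factor in front of the exponential tends to $1$ with $\varepsilon$, uniformly in $n$. The original proof needs two estimates for an exponentially tilted transition matrix. One bounds its spectral radius, and the other shows that its leading eigenvector is nearly constant. Both rest on Rellich's analytic perturbation theory.

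Later work has improved the exponent and simplified its derivation. Lezaud (1998) used Kato's perturbation theory. León and Perron (2004) found the optimal exponent for a stationary chain with $\lambda_2 \ge 0$ by comparison with a two-state chain. For stationary chains with an absolute spectral gap, Healy (2008) gave an elementary induction, and Kachaiev (2026) gave a short proof of the sharp bound using an operator factorization, a rank-one resolvent criterion and Hoeffding's lemma. Huang and Li (2024) and Zhu (2026) treat nonreversible chains, by a recursion for the moment generating function and by resolvent estimates, respectively. These bounds do not contain (1.1). When applied to a fixed starting state, they carry a negative power of $\mu_x$ that does not go away as $\varepsilon \to 0$.

Here we obtain both of Dinwoodie's estimates from the single inequality

$$
0 \le \log r \le ts - \beta s^2,
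$$

in which $t$ is the tilt, $r$ is the spectral radius and $s$ is the standard deviation of the normalized eigenvector. The right side is never large, which bounds $r$. It cannot be negative, which bounds $s$. The inequality is proved in Lemma 2.1 directly from the eigenvalue equation, using only the inequalities of Jensen and Cauchy–Schwarz and the definition of $\beta$. No expansion in $t$, comparison chain or resolvent is needed. Theorem 3.1 then gives a strengthening of (1.1) in a few lines.

The tilted matrix, its symmetrization and the splitting of the constant vector into an eigenvector and a remainder are taken from Gillman (1993) and Dinwoodie (1995). Bounding a tilted eigenvalue by a Poincaré inequality is also a known idea. For continuous time see Wu (2000) and especially Guillin, Léonard, Wu and Yao (2009), whose theory is carried over to discrete time by Wang and Wu (2020). The step that we have not found elsewhere is to keep $s$ in that bound and combine it with $r \ge 1$, so that the eigenvector estimate requires no further work.

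## 2. Spectral radius and eigenvector.

Inner products, norms and operator norms are those of $L^2(\mu)$, in which $\pi$ is self-adjoint. Let $g = f - \mu_f$, fix $t \ge 0$ and define

$$
\pi_t(i,j) = e^{tg_i}\pi_{ij}.
$$

The Perron–Frobenius theorem says that the spectral radius of an irreducible nonnegative matrix on $S$ is positive and is an eigenvalue with a strictly positive eigenvector [Horn and Johnson (1985), Theorem 8.4.4]. Let $r$ be the spectral radius of $\pi_t$, and choose $u > 0$ with $\pi_t u = ru$ and $\|u\| = 1$. Put

$$
m = \int u\,d\mu, \qquad s = \sqrt{1-m^2}.
$$

Expanding the squares shows that $\|u - m\mathbf 1\| = \|\mathbf 1 - mu\| = s$.

**Lemma 2.1.** *For every $t \ge 0$,*

$$
0 \le \log r \le ts - \beta s^2. \tag{2.1}
$$

*Consequently $r \le \exp(t^2/(4\beta))$ and $s \le t/\beta$.*

**Proof.** The eigenvalue equation reads $\pi u = re^{-tg}u$. By concavity of the logarithm,

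$$
\log r - tg + \log u = \log(\pi u) \ge \pi(\log u).
$$

Since $\mu$ is stationary and $\int g\,d\mu = 0$, integration against $\mu$ gives $\log r \ge 0$.

Next, $u^2\,d\mu$ is a probability measure and $|f - \frac12| \le \frac12$. The Cauchy–Schwarz inequality therefore gives Le Cam's familiar estimate

$$
\int gu^2\,d\mu = \int \left(f - \tfrac12\right)(u^2-1)\,d\mu \le \tfrac12\|u-\mathbf 1\|\,\|u+\mathbf 1\| = \tfrac12\sqrt{(2-2m)(2+2m)} = s.
$$

Now use Jensen's inequality for $u^2\,d\mu$, then the eigenvalue equation, and then the fact that $u - m\mathbf 1$ is orthogonal to the constants:

$$
re^{-ts} \le r\int e^{-tg}u^2\,d\mu = \langle u, \pi u\rangle \le m^2 + \lambda_2 s^2 = 1 - \beta s^2 \le e^{-\beta s^2}.
$$

This proves (2.1). Finally, $ts - \beta s^2$ is at most $t^2/(4\beta)$, and it is negative if $s > t/\beta$. $\square$

## 3. The deviation inequality.

Since $17 < 9(\beta+2)$, the following result contains (1.1).

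**Theorem 3.1.** *Let $\pi$ be irreducible and reversible on the finite set $S$, with stationary distribution $\mu$ and spectral gap $\beta = 1-\lambda_2$, and let $0 \le f \le 1$. For all $x \in S$, $n \ge 1$ and $\varepsilon \ge 0$,*

$$
P_x\left\{\int f\,dL_n - \mu_f \ge \varepsilon\right\} \le \left(1 + \frac{17\varepsilon}{\sqrt{\mu_x}}\right)\exp\left(-n\beta\varepsilon^2\right). \tag{3.1}
$$

**Proof.** We may assume $\varepsilon \le 1$, since otherwise the event is empty. Take $t = 2\beta\varepsilon$, so that Lemma 2.1 gives $r \le \exp(\beta\varepsilon^2)$ and $s \le 2\varepsilon$.

Let $D$ be multiplication by $e^{tf/2}$. The matrix $D^{-1}\pi_t D = e^{-t\mu_f}D\pi D$ is self-adjoint, so its norm is its spectral radius $r$. Hence

$$
\|\pi_t^n\| \le \|D\|\,r^n\,\|D^{-1}\| \le e^{\beta\varepsilon}r^n.
$$

Because $\pi_t^n - r^nI$ annihilates $u$,

$$
\|\pi_t^n\mathbf 1 - r^n\mathbf 1\| = \|(\pi_t^n - r^nI)(\mathbf 1 - mu)\| \le (1+e^{\beta\varepsilon})\,r^n s.
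$$

Every function $h$ on $S$ satisfies $|h_x| \le \|h\|/\sqrt{\mu_x}$. Markov's inequality now yields

$$
\begin{aligned}
P_x\left\{\int f\,dL_n - \mu_f \ge \varepsilon\right\}
&\le e^{-nt\varepsilon}\,E_x\exp\left(t\sum_{i=1}^n g(X_i)\right) = e^{-nt\varepsilon}\,(\pi_t^n\mathbf 1)_x \\
&\le e^{-nt\varepsilon}\,r^n\left(1 + \frac{(1+e^{\beta\varepsilon})\,s}{\sqrt{\mu_x}}\right) \\
&\le e^{-n\beta\varepsilon^2}\left(1 + \frac{2(1+e^{\beta\varepsilon})\,\varepsilon}{\sqrt{\mu_x}}\right).
\end{aligned}
$$

As $\beta\varepsilon \le 2$ and $2(1+e^2) < 17$, the proof is complete. $\square$

The constant $17$ was chosen to cover all $\varepsilon$ at once. In the range of (1.1), the last display allows it to be replaced by $4.01$.

For a given $\beta < 2$, the stationary bound of León and Perron (2004) has a larger exponent than (3.1), by a factor of at most $2$. However, the exponent in (3.1) cannot be multiplied by a constant $c > 1$ that works for all chains. To see this, use their two-state example, in which the chain changes state with probability $\beta/2 < 1$ and $f$ is the indicator of one state. Then $\sqrt n\,(\int f\,dL_n - \frac12)$ is asymptotically normal with mean $0$ and variance $(2-\beta)/(4\beta)$. In the supposed bound take $\varepsilon = a/\sqrt n$, let $n \to \infty$, and then let $a \to \infty$. This forces $c \le 2/(2-\beta)$, and $\beta$ may be arbitrarily small.

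## REFERENCES

Dinwoodie, I. H. (1995). A probability inequality for the occupation measure of a reversible Markov chain. *Ann. Appl. Probab.* **5** 37–43.

Gillman, D. (1993). A Chernoff bound for random walks on expander graphs. In *Proceedings of the 34th Symposium on Foundations of Computer Science.* IEEE Computer Society Press, Los Alamitos, CA.

Guillin, A., Léonard, C., Wu, L. and Yao, N. (2009). Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields* **144** 669–695.

Healy, A. D. (2008). Randomness-efficient sampling within NC¹. *Comput. Complexity* **17** 3–37.

Horn, R. A. and Johnson, C. R. (1985). *Matrix Analysis.* Cambridge Univ. Press.

Huang, D. and Li, X. (2024). Bernstein-type inequalities for Markov chains and Markov processes: A simple and robust proof. arXiv:2408.04930.

Kachaiev, O. (2026). A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

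León, C. A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* **14** 958–970.

Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* **8** 849–867.

Wang, N.-Y. and Wu, L. (2020). Transport-information inequalities for Markov chains. *Ann. Appl. Probab.* **30** 1276–1320.

Wu, L. (2000). A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* **36** 435–445.

Zhu, J.-X. (2026). Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.
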